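# On parity and resonance in the geometric convergence of HMC on hyperbolic space

Claude

*Autonomous unpublished manuscript*

We ask when HMC with the geodesic leapfrog integrator converges geometrically on a negatively curved manifold without a radial update. For potentials with regular tails $kr^\alpha$ on hyperbolic space of dimension $D\ge2$, it does so when $\alpha=1$ and $k>D-1$. For $1<\alpha\le3/2$ it does so if and only if the number of leapfrog steps is even, and for $\alpha>3/2$, $\alpha\ne2$, it never does. For Gaussian tails and a given number of steps it fails except at finitely many resonant step sizes, where it succeeds provided single-step trajectories are mixed in. Single-step HMC fails for every superlinear potential on Hadamard manifolds with $D\ge2$ and curvature at most $-1$, and on positive definite matrices of unit determinant. These results allow partial momentum refreshment.

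## 1. Introduction

Kennedy and Yu [1] study HMC on a complete Riemannian manifold, with a leapfrog integrator whose position update follows geodesics. On non-compact manifolds they obtain geometric convergence by adding a Radial Metropolis step, developed further in [2], and they mention homogeneous spaces as a natural setting for it. We ask when this step is needed if the homogeneous space is curved.

In flat space the picture for $V\sim kr^\alpha$ is well established [3–5]. Under technical conditions HMC alone converges geometrically for $1\le\alpha<2$, and for $\alpha=2$ at small step size, and the number of leapfrog steps does not affect this range. On hyperbolic space $\mathbb H^D$, $D\ge2$, we find a different answer for the regular power potentials of Definition 6.1.

| Tail | Geometric convergence with $n$ steps of size $t$ |
|---|---|
| $\alpha=1$, $k>D-1$ | for all $n$ and $t$ |
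| $1<\alpha\le3/2$ | if and only if $n$ is even |
| $\alpha=2$ | only if $t\sqrt{k/2}=\cos(\pi l/n)$ for an integer $0<l<n/2$, and then it holds if single-step trajectories are mixed in |
| $\alpha>3/2$, $\alpha\neq2$ | never |

The mechanism is simple. A large force $F$ aims the trajectory at the origin, with an angular error of order $1/F$ caused by the random momentum. In hyperbolic space such a geodesic turns back after a distance of about $\log F$, so the trajectory behaves as if there were a mirror just inside its starting radius. One step throws it far outwards, and a second step can undo the first. At the exceptional Gaussian step sizes the $n$-step algorithm in flat space is not even ergodic.

The closest results on curved spaces that we know of, besides [1, 2], concern random walk Metropolis [6, 7], which has no force term. The outward bias produced by negative curvature is known for zero-drift chains [8], and the stability of stochastic gradient steps in hyperbolic space is studied in [9]. We are not aware of earlier work on the parity or resonance effects.

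Section 2 recalls the convergence criteria, and sections 3 and 4 adapt them to HMC. Section 5 treats a single leapfrog step with no symmetry assumptions. Section 6 proves the classification, and section 7 returns to Radial Metropolis.

## 2. Criteria for geometric convergence

A Markov kernel $P$ with invariant distribution $\mu$ *converges geometrically* if there is a $\gamma<1$ such that $\|P^m(x,\cdot)-\mu\|_{\rm TV}=O(\gamma^m)$ for $\mu$-almost every $x$. We write $\|P\|_0$ for its norm on the mean-zero functions in $L^2(\mu)$.

**Theorem 2.1** (Harris, in the form of [10]). Suppose that $L\ge0$ satisfies the following conditions.

- **GDC** (geometric drift condition): $PL\le\gamma L+K$ with $0<\gamma<1$.
- **SDC** (small set Doeblin condition): $P(x,\cdot)\ge a\,\eta(\cdot)$ on $\{L\le R\}$, for some $R>2K/(1-\gamma)$, some $a>0$ and some probability measure $\eta$.

Then $P$ has a unique invariant distribution $\mu$, and $\|P^m(x,\cdot)-\mu\|_{\rm TV}\le C(1+L(x))\bar\gamma^m$ for all $x$, with $\bar\gamma<1$.

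**Theorem 2.2** ([11]; [12, Proposition 1.2 and Theorem 1.3]). Let $P$ be irreducible and aperiodic. If $\|P\|_0<1$ then $P$ converges geometrically. If $P$ is reversible the converse also holds.

## 3. The Small set Doeblin Condition for HMC

### HMC on Hadamard manifolds

Let $\mathcal M$ be a Hadamard manifold (complete, simply connected, non-positively curved) of dimension $D\ge2$, and let $r$ be the distance from an origin $o$. The potential $V$ is smooth, tends to infinity with $r$, and has $e^{-V}$ integrable. We identify momenta with velocities and put $H=V+T$, with $T=\frac12|p|^2$. The average over a standard Gaussian momentum at fixed position is written $\langle\cdot\rangle$.

A leapfrog step of size $t>0$ consists of a kick $p\mapsto p-\frac12t\nabla V$, geodesic flow for time $t$, and a second kick [1, 13]. The kernel $\mathcal P_{\rm MD}$ draws $n\ge1$ from a fixed distribution $\nu$ and makes $n$ steps $(q_0,p_0)\mapsto\dots\mapsto(q_n,p_n)$. It accepts the end point with probability $\mathcal A_n=\min(1,e^{-\delta H})$, and otherwise moves to $(q_0,-p_0)$. A fixed trajectory length corresponds to a point mass $\nu$.

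The refreshment $\mathcal R$ replaces $p$ by $p\cos\psi+\xi\sin\psi$, where $\xi$ is standard Gaussian and $0<\psi\le\pi/2$. The HMC kernel is
$$\mathcal P=\mathcal R\,\mathcal P_{\rm MD}\,\mathcal R,$$
and it preserves the distribution with density proportional to $e^{-H}$. When $\psi=\pi/2$ the positions form a Markov chain $\mathcal Q$, reversible with respect to $e^{-V}{\rm Vol}$.

### The minorization

**Lemma 3.1.** Suppose that $\nu(1)>0$ or that $V=o(r^2)$. For each compact $C\subset\mathcal M$ there is an $a>0$ such that $\mathcal Q(q_0,B)\ge a\,{\rm Vol}(B)$ for all $q_0\in C$ and Borel $B\subseteq C$. The same holds for $\mathcal P$ on compact subsets of phase space, with Liouville measure. In particular both kernels are irreducible and aperiodic.

*Proof.* Take $n=1$ in the first case, and any $n$ with $\nu(n)>0$ in the second. Given $q_0,q_n\in C$, consider the discrete action [14]
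$$\frac1{2t}\sum_{j=0}^{n-1}d(q_j,q_{j+1})^2-t\sum_{j=1}^{n-1}V(q_j)$$
as a function of the intermediate points. It is smooth, and its first term is at least $\max_jd(q_0,q_j)^2/2tn$. It therefore has a minimizer, which lies in a compact set independent of the end points. The equations for a critical point are the leapfrog equations. Hence there is an $R$ such that, for every $q_0\in C$, the image of the ball $|p_0|\le R$ under $p_0\mapsto q_n$ contains $C$.

On this ball the Jacobian is bounded above, uniformly in $q_0$. So the momenta in the ball that lead into $B$ have Lebesgue measure at least a constant times ${\rm Vol}(B)$. The Gaussian density and $\mathcal A_n$ are bounded below on the ball, which proves the claim for $\mathcal Q$. For $\mathcal P$ we use in addition that the transition density of $\mathcal R$ is bounded below on compact sets. □

## 4. The Geometric Drift Condition for HMC

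We use the Lyapunov function $L=e^{\lambda V}$ with $0<\lambda<1$. Put
$$\Delta_n(q)=\big\langle\mathcal A_n\,(e^{\lambda\,\delta V}-1)\big\rangle,\qquad\text{so that}\qquad \frac{\mathcal QL}{L}=1+\sum_n\nu(n)\Delta_n .$$
Writing $T_0$ for the initial kinetic energy, we have
$$\mathcal A_n\le\min\big(1,e^{T_0-\delta V}\big),\qquad\text{and so}\qquad\big|\mathcal A_n(e^{\lambda\delta V}-1)\big|\le e^{\lambda T_0}.\tag{1}$$
The last bound is integrable and does not depend on $q$ or $n$. It justifies every limit taken inside $\langle\cdot\rangle$ or $\sum_n$ below.

**Theorem 4.1.** Assume the hypothesis of Lemma 3.1. Suppose that every $\Delta_n(q)$ has a non-positive limit as $q\to\infty$, and that the limit is negative for some $n$ with $\nu(n)>0$. Then $\mathcal Q$ converges geometrically from every starting point. For every $\psi$, moreover, $\|\mathcal P\|_0<1$ and $\mathcal P$ converges geometrically.

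*Proof.* The ratio $\mathcal QL/L$ is bounded and has a limit less than one at infinity, so the GDC holds. Lemma 3.1 gives the SDC. Theorems 2.1 and 2.2 give the claim for $\mathcal Q$, together with $\|\mathcal Q\|_0<1$.

Let $\Pi$ be the orthogonal projection onto functions of $q$ alone, so that $\Pi\mathcal P_{\rm MD}\Pi=\mathcal Q$. Expansion in Hermite polynomials shows that
$$\|\mathcal Rf\|^2\le\|f\|^2-\sin^2\psi\,\|(1-\Pi)f\|^2 .$$
Suppose that $\|\mathcal Pf_i\|\to1$ for mean-zero unit vectors $f_i$. All three factors of $\mathcal P$ are contractions, so $(1-\Pi)f_i\to0$ and $(1-\Pi)\mathcal P_{\rm MD}\mathcal Rf_i\to0$. Then $\|\mathcal Q\Pi f_i\|\to1$, a contradiction. Thus $\|\mathcal P\|_0<1$, and Theorem 2.2 applies. □

The next lemma extends a criterion of Roberts and Tweedie [15] to partial refreshment.

**Lemma 4.1.** If $\inf_q\sum_n\nu(n)\langle\mathcal A_n\rangle=0$, then $\mathcal P$ does not converge geometrically for any $\psi$.

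*Proof.* Let $0<\varepsilon<1/3$ and $a(q,p)=\sum_n\nu(n)\mathcal A_n(q,p)$. The set of $q$ with $\langle a\rangle<\varepsilon$ is open and non-empty. Fix such a $q$ and put
$$f(p)=\max\big(0,\,1-a(q,p)-a(q,-p)\big)\,\mathbf 1_{|p|\le R},$$
with $R$ so large that $\langle f\rangle\ge1-3\varepsilon$. This is an even lower bound for the rejection probability.

The operator $\mathcal K=\mathcal Rf\mathcal R$, acting on functions of $p$, is positive semidefinite and preserves evenness. The momentum flips may therefore be ignored, and the probability of $m$ successive rejections starting from $(q,p)$ is at least $(\mathcal K^m1)(p)$. On the support of $f$, the density of $\mathcal R(p,\cdot)$ relative to the Gaussian is at least some $c(p)>0$. Jensen's inequality for the spectral measure of $\mathcal K$ now gives
$$(\mathcal K^m1)(p)\ge c(p)\langle\mathcal K^m1\rangle\ge c(p)\langle\mathcal K1\rangle^m\ge c(p)(1-3\varepsilon)^m .$$
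The fibre over $q$ is a null set, so this bounds the total variation distance from below. The bound holds on a set of starting points of positive measure, and $\varepsilon$ is arbitrary. □

## 5. Negative curvature and a single leapfrog step

Single-step HMC with full refreshment is the geodesic Metropolis-adjusted Langevin algorithm. Its failure requires no symmetry, convexity or derivative bounds.

**Theorem 5.1.** Let $\mathcal M$ be one of the following:

- (a) a Hadamard manifold with $D\ge2$ and sectional curvature at most $-1$;
- (b) the space of real positive definite $N\times N$ matrices of unit determinant, $N\ge2$, with the metric ${\rm tr}\,(Y^{-1}dY)^2$.

If $V/r\to\infty$ and $\nu(1)=1$, then HMC does not converge geometrically for any $t$ or $\psi$.

*Proof.* For large $A$ let $q_0$ minimize $V-Ar$. Then $q_0\ne o$ and $\nabla V(q_0)=A\nabla r$, so $r_0=r(q_0)\to\infty$ as $A\to\infty$. By minimality $\delta V\ge A(r_1-r_0)$, where $r_1=r(q_1)$. By (1) and Lemma 4.1 it suffices to show that $r_1-r_0\to\infty$ in probability as $A\to\infty$.

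(a) Fix the radial component of $p_0$ and the length $w>0$ of its tangential component. After the first kick the speed is $s\sim tA/2$, and the velocity makes an angle $\omega$ with the direction to $o$, where $\sin\omega=w/s$. The comparison form of the hyperbolic law of cosines gives
$$\cosh r_1\ge\cosh r_0\cosh ts-\sinh r_0\sinh ts\cos\omega\ge\frac{w^2}{2s^2}\sinh r_0\sinh ts .$$
Hence $r_1-r_0\ge ts-2\log s-O(1)\to\infty$.

(b) After an isometry, $q_0=I$ and $o=e^{-r_0E}$, where $E={\rm diag}(E_1\ge\dots\ge E_N)$ is traceless and has unit norm. Then $q_1=e^Z$, with $Z=tp_0-\ell E$ and $\ell=t^2A/2$. Write $Z=O\,{\rm diag}(\zeta_1\ge\dots\ge\zeta_N)\,O^{\mathsf T}$, and let the subscript $[i]$ denote the leading $i\times i$ block.

The distance $r_1$ is the norm of the vector $(\log\kappa_i)$, where $\kappa_1\ge\dots\ge\kappa_N$ are the eigenvalues of $W=e^{r_0E/2}e^Ze^{r_0E/2}$. By Cauchy–Schwarz, summation by parts and interlacing,
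$$r_1\ge\sum_iE_i\log\kappa_i\ge\sum_{i<N}(E_i-E_{i+1})\log\det W_{[i]} .$$
The Cauchy–Binet formula gives $\det(e^Z)_{[i]}\ge e^{\zeta_1+\dots+\zeta_i}(\det O_{[i]})^2$. Therefore
$$r_1-r_0\ge\sum_iE_i\zeta_i+2\sum_{i<N}(E_i-E_{i+1})\log|\det O_{[i]}| .\tag{2}$$
By Weyl's inequality $|\zeta_i+\ell E_{N+1-i}|\le t|p_0|$. Also
$$-\sum_iE_iE_{N+1-i}=\frac1{2N}\sum_{i,j}(E_i-E_j)(E_{N+1-j}-E_{N+1-i})\ge\frac{(E_1-E_N)^2}N\ge\frac1{N^2}.$$
So the first sum in (2) is at least $\ell/N^2-O(|p_0|)$.

The density of $Z$ is bounded independently of $A$, and $|Z|\le2\ell$ with probability tending to one. Under the uniform measure on this ball $O$ is Haar distributed, up to the signs of its columns. Under Haar measure $(\det O_{[i]})^2$ is a product of independent beta variables (Wilks' distribution), so it has a finite negative moment. Hence, for some $c>0$,
$$\Pr\big(|\det O_{[i]}|<e^{-\sqrt\ell},\ |Z|\le2\ell\big)=O\big(\ell^De^{-c\sqrt\ell}\big)\to0 .$$
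The second term in (2) is thus $O(\sqrt\ell)$ with probability tending to one. □

## 6. Power potentials on hyperbolic space

Now let $\mathcal M=\mathbb H^D$, with metric $dr^2+\sinh^2r\,d\phi^2$ and $\phi\in S^{D-1}$. Write $F=\partial_rV$.

**Definition 6.1.** Let $\alpha\ge1$ and $k>0$, with $k>D-1$ if $\alpha=1$. A smooth $V$ is a *regular power potential* if, uniformly in $\phi$ as $r\to\infty$:

1. $F=k\alpha r^{\alpha-1}+o(r^{\alpha-1})$ and $\partial_rF=k\alpha(\alpha-1)r^{\alpha-2}+o(r^{\alpha-2})$;
2. the gradients $\partial_\phi V$ and $\partial_\phi F$ on the unit sphere grow at most polynomially in $r$;
3. if $\alpha=2$, then $\partial_rF=2k+o(r^{-2})$.

Rotational symmetry is not required. For example, $V$ may equal a finite sum $\sum_ik_i\,d(q,o_i)^\alpha$ outside a compact set, with $k=\sum_ik_i$, because $d(q,o_i)=r+\beta_i(\phi)+O(e^{-2r})$ together with its derivatives. The density is not normalizable if $\alpha<1$, or if $\alpha=1$ and $k<D-1$.

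**Theorem 6.1.** Let $V$ be a regular power potential on $\mathbb H^D$, $D\ge2$. Let $t>0$ and $0<\psi\le\pi/2$, and define
$$\mathcal N=\begin{cases}\{1,2,3,\dots\}&\alpha=1,\\ \{2,4,6,\dots\}&1<\alpha\le3/2,\\ \{n:\ t\sqrt{k/2}=\cos(\pi l/n)\text{ for an integer }0<l<n/2\}&\alpha=2,\\ \emptyset&\text{otherwise.}\end{cases}$$

- (a) If $\nu(\mathcal N)=0$, then HMC does not converge geometrically.
- (b) Suppose that $\nu(\mathcal N)>0$ and, if $\alpha=2$, that also $\nu(1)>0$. Then HMC converges geometrically and $\|\mathcal P\|_0<1$. For full refreshment the convergence holds from every starting point.

The condition $\nu(1)>0$ is the one used for multi-step trajectories in [1, 4].

*Proof.* Let $p_0$ have outward radial component $u$ and tangential component of length $w>0$. Fix $n$ and let $r_0\to\infty$. All estimates are uniform in the angles, and for $(u,w)$ in compact subsets of $\mathbb R\times(0,\infty)$. Put $x_j=r_j-r_0$. We shall prove two statements.

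- **(A)** If $n\notin\mathcal N$, then $x_n\to+\infty$, and hence $\delta V\to+\infty$.
- **(B)** If $n\in\mathcal N$, then $\Delta_n$ has a negative limit. Here $\lambda=1/2$ if $\alpha>1$, and $\lambda=(k-D+1)/2k$ if $\alpha=1$.

By (1), statement (A) implies that $\langle\mathcal A_n\rangle\to0$ and $\Delta_n\to0$. The theorem then follows from Lemma 4.1 and Theorem 4.1.

### 6.1 The reflection law

Call a quantity *negligible* if it is smaller than every inverse power of $r_0$. Since $|\nabla V|$ grows polynomially, all radii and speeds along the trajectory are bounded by a power of $r_0$.

The angular momentum $J$, which is $\sinh r$ times the tangential speed, is constant along geodesics. Each kick changes it by at most $\frac12t|\partial_\phi V|$. So $J=\frac12we^{r_0}$ throughout, up to a negligible relative error. On a geodesic of speed $s$ we have $\sinh r\ge J/s$, so $|\dot\phi|=J/\sinh^2r\le s^2/J$ is negligible. Consequently, up to negligible errors:

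- $V(q_j)$ and $F_j\equiv F(q_j)$ may be evaluated at $(r_j,\phi_0)$;
- the tangential speed at $q_j$ is $we^{-x_j}$, both before and after the kicks.

Let $u_j$ be the radial component of $p_j$, and let $s_j$ be the speed on the segment from $q_j$ to $q_{j+1}$. This segment starts with *inward* radial velocity $a_j$ and ends with *outward* radial velocity $b_{j+1}$, where
$$a_j=\tfrac12tF_j-u_j,\qquad b_j=\tfrac12tF_j+u_j,\qquad a_j+b_j=tF_j .\tag{3}$$
Define
$$\ell_j=2\log(2s_j/w),\qquad\hat x_{j+1}=ts_j-x_j-\ell_j .$$

**Lemma 6.1** (Reflection). If $a_j\to\infty$, and $x_j$ and $\hat x_{j+1}$ are bounded below, then
$$x_{j+1}=\hat x_{j+1}+O(s_j^{-2}),\qquad b_{j+1}=s_j+O(1/s_j).$$

*Proof.* Write $s=s_j$. At time $\tau$ along the segment,
$$2\cosh r=C_-e^{s\tau}+C_+e^{-s\tau},\qquad C_\pm=\cosh r_j\pm\frac{a_j}s\sinh r_j .$$
The initial tangential speed is bounded, so $a_j/s=1+O(s^{-2})$ and $C_+=e^{r_j}(1+O(s^{-2}))$. Moreover
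$$C_+C_-=1+J^2/s^2=e^{2r_0-\ell_j}\big(1+O(s^{-2})\big).$$
It follows that
$$C_-e^{ts}=e^{r_0+\hat x_{j+1}}\big(1+O(s^{-2})\big),\qquad\frac{C_+e^{-ts}}{C_-e^{ts}}=O\big(e^{-\ell_j-2\hat x_{j+1}}\big)=O(s^{-2}).$$
This gives $x_{j+1}$, and shows that $r$ is increasing at the end of the segment. The tangential speed there is bounded, which gives $b_{j+1}$. □

We shall also use that $s_j=a_j+O(1/s_j)$ whenever $a_j\to\infty$ and $x_j$ is bounded below. If $x_j$ is of order $r_0$, then the large radial and total speeds at $q_j$ differ only negligibly.

### 6.2 Subquadratic potentials, $1<\alpha<2$

Put $G=k^2\alpha^2(\alpha-1)r_0^{2\alpha-3}$, so that $G\sim F\partial_rF$ at $q_0$. We have $F_0\to\infty$, $G=o(F_0)$ and $F_0=o(r_0)$. For $x=O(F_0)$,
$$F(r_0+x,\phi_0)=F_0+(1+o(1))\,Gx/F_0 .$$
We claim that for even $j$
$$x_j=jtu+\tfrac18j^2t^4G+o(1+G),\qquad u_j=u+\tfrac14jt^3G+o(1+G),\tag{4}$$
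and that $x_j\sim\frac12t^2F_0$ for odd $j$. The expression for $x_j$ in (4) is bounded below, whether $G$ stays bounded or tends to infinity.

Suppose that (4) holds for $j$, as it does for $j=0$. Then $F_j=F_0+o(1+G)$, and so
$$s_j=\tfrac12tF_0-u_j+o(1+G).$$
Lemma 6.1 gives $x_{j+1}\sim\frac12t^2F_0$, and hence $F_{j+1}=F_0+\frac12t^2G+o(1+G)$. By (3),
$$s_{j+1}=tF_{j+1}-s_j+o(1)=\tfrac12tF_0+u_j+\tfrac12t^3G+o(1+G).$$
In particular $s_{j+1}/s_j\to1$, so the logarithms cancel in
$$\hat x_{j+2}=x_j+t(s_{j+1}-s_j)+\ell_j-\ell_{j+1}+o(1)=x_j+2tu_j+\tfrac12t^4G+o(1+G).$$
This is the first expression in (4) for $j+2$, so Lemma 6.1 applies again. It also gives
$$u_{j+2}=s_{j+1}-\tfrac12tF_{j+2}+o(1)=u_j+\tfrac12t^3G+o(1+G),$$
which completes the induction.

If $n$ is odd then $x_n\to\infty$. If $\alpha>3/2$ then $G\to\infty$, and $x_n\to\infty$ for even $n$ too. This proves (A).

If $n$ is even and $\alpha\le3/2$, then $G$ has a finite limit $G_\infty$, equal to $0$ for $\alpha<3/2$ and to $9k^2/8$ for $\alpha=3/2$. The final momentum stays bounded, and
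$$\delta V=F_0\big(ntv+o(1)\big),\qquad v=u+\tfrac18nt^3G_\infty .$$
So $\mathcal A_n(e^{\delta V/2}-1)$ tends to $-1$ if $v<0$, and by (1) it tends to $0$ if $v>0$. Thus $\Delta_n\to-\Pr(v<0)<0$, which proves (B).

### 6.3 Superquadratic potentials, $\alpha>2$

Here $F/r\to\infty$. Lemma 6.1 gives $r_1\sim ts_0\sim\frac12t^2F_0$, so $r_1/r_0\to\infty$. Suppose that $r_j\sim ts_{j-1}$ and $r_j/r_0\to\infty$. Then (3) gives $s_j\sim tF_j$, and the lemma gives $r_{j+1}\sim ts_j$, with $r_{j+1}/r_j\to\infty$. By induction (A) holds for every $n$.

### 6.4 Gaussian potentials, $\alpha=2$

Put $c=t\sqrt{k/2}$ and $\Lambda=\frac12t^2F_0$, which is of order $r_0$. By the third condition of Definition 6.1,
$$t^2F_j=2\Lambda+4c^2x_j+o(1/\Lambda)\qquad\text{for }0\le x_j=O(\Lambda).$$
Let $y_j=U_{j-1}(c)^2$, where the $U_j$ are the Chebyshev polynomials of the second kind. Then
$$y_0=0,\qquad y_1=1,\qquad y_{j+1}-(4c^2-2)y_j+y_{j-1}=2 .$$
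Let $n_0\le\infty$ be the least positive index with $y_{n_0}=0$. Then $\mathcal N$ consists of the multiples of $n_0$, and is empty if $n_0=\infty$. Put $z_j=y_j+y_{j+1}$, which is positive for $j<n_0$.

Induction using (3) and Lemma 6.1 gives, for $j<n_0$,
$$x_j=\Lambda y_j+O(\log\Lambda),\qquad ts_j=\Lambda z_j+O(\log\Lambda).\tag{5}$$
Indeed, for $0<j<n_0$ we have $ts_j=2\Lambda+4c^2x_j-ts_{j-1}+o(1)$, and $2+4c^2y_j-z_{j-1}=z_j$. Then $\hat x_{j+1}=\Lambda y_{j+1}+O(\log\Lambda)$, which tends to infinity if $j+1<n_0$. This proves (A) for $n<n_0$.

Now let $n_0$ be finite. The trajectory then returns close to its starting radius, and we need $x_{n_0}$ to order $1/\Lambda$. Write $x_{n_0}$ provisionally for $\hat x_{n_0}$. We shall see that it tends to zero, so that by Lemma 6.1 the two agree up to $O(\Lambda^{-2})$. We have
$$ts_j=x_j+x_{j+1}+\ell_j+O(\Lambda^{-2})\qquad(0\le j<n_0).\tag{6}$$
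The tangential speeds at the intermediate points are negligible, so (3) gives
$$x_{j+1}-(4c^2-2)x_j+x_{j-1}=2\Lambda-\ell_j-\ell_{j-1}+o(1/\Lambda)\qquad(0<j<n_0).\tag{7}$$

Write $c=\cos\beta$, where $0<\beta<\pi/2$ and $n_0\beta\in\pi\mathbb Z$. Put
$$g_j=\frac{\sin2j\beta}{\sin2\beta},\qquad e_j=g_j+g_{j+1}=\frac{\sin(2j+1)\beta}{\sin\beta},\qquad j^*=n_0-1-j .$$
The sequence $g_j$ solves the homogeneous form of (7), with $g_0=g_{n_0}=0$, $g_1=1$ and $g_{n_0-1}=-1$. Also $e_{j^*}=-e_j$, $e_{n_0}=e_0=1$ and $z_{j^*}=z_j$. Solving (7) with $x_0=0$, and with $x_1$ given by (6), we obtain
$$x_j=\Lambda y_j+(ts_0-\Lambda)g_j-\sum_{i<j}e_{j-1-i}\,\ell_i+o(1/\Lambda),\tag{8}$$
where $ts_0-\Lambda=-tu+o(1)$. At $j=n_0$ the antisymmetry of $e_i$ turns this into
$$x_{n_0}=\sum_{i<n_0}e_i\log(s_i/s_{i^*})+o(1/\Lambda).\tag{9}$$
By (5) we have $s_i/s_{i^*}\to1$, so $x_{n_0}\to0$ as promised.

*The momentum after one period.* We have $tu_{n_0}=ts_{n_0-1}-\Lambda+o(1)$. Using (6) and (8) at $j=n_0-1$ gives
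$$tu_{n_0}=tu+\sum_{i<n_0}e_{i+1}\ell_i+o(1).$$
By (5), $\ell_i=2\log(2\Lambda/tw)+2\log z_i+o(1)$. Since $\sum_{i<n_0}e_{i+1}=0$, the divergent part cancels, and
$$u_{n_0}\to u+\chi,\qquad\chi=\frac2t\sum_{i<n_0}e_{i+1}\log z_i .$$
The tangential speed at $q_{n_0}$ tends to $w$.

*The potential after one period.* The differences $d_j=x_j-x_{n_0-j}$ satisfy the homogeneous form of (7) up to $o(1)$, because $\ell_i-\ell_{i^*}\to0$. Also $d_0\to0$. Hence $d_j=d_1g_j+o(1)$, and (6) gives
$$t(s_i-s_{i^*})=d_i+d_{i+1}+o(1)=d_1e_i+o(1).$$
Taking $i=0$ shows that $d_1=-t(u+u_{n_0})+o(1)$. Substituting in (9) and multiplying by $F_0=2\Lambda/t^2$, we find
$$V(q_{n_0})-V(q_0)\to-\Gamma\,(2u+\chi),\qquad\Gamma=\frac2t\sum_{i<n_0}\frac{e_i^2}{z_i}>0 .$$

*Several periods.* These estimates are locally uniform in $(u,w)$, so we may restart them at $q_{n_0}$, $q_{2n_0}$, and so on. If $n_0$ does not divide $n$, then (5) applied to the last, incomplete period proves (A).

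If $n=Mn_0$, put $v=u+M\chi/2$. In the limit the radial momentum changes from $v-M\chi/2$ to $v+M\chi/2$, the tangential speed is unchanged, and $\delta V=-2M\Gamma v$. So $e^{-u^2/2}\mathcal A_ne^{\delta V/2}$ tends to
$$\rho(v)=\min\Big(e^{-(v-M\chi/2)^2/2-M\Gamma v},\ e^{-(v+M\chi/2)^2/2+M\Gamma v}\Big),$$
which is positive and even. Therefore
$$\sqrt{2\pi}\,\Delta_n\to\int\rho(v)\big(1-e^{M\Gamma v}\big)\,dv=\int\rho(v)\big(1-\cosh M\Gamma v\big)\,dv<0 .$$
This proves (B).

### 6.5 Linear potentials, $\alpha=1$

Now $F\to k$, and the speeds stay bounded. The radial geodesic equation $\ddot r=J^2\cosh r/\sinh^3r$ tends to $\ddot x=w^2e^{-2x}$. So $x_n$, $\delta V$ and $\delta H$ converge to the corresponding quantities for the leapfrog integrator of
$$h=kx+\tfrac12\big(u^2+|\mathbf j|^2e^{-2x}\big),$$
with potential $kx$, started at $x=0$. Here $\mathbf j\in\mathbb R^{D-1}$ is constant and $|\mathbf j|=w$. Let $\mathsf K(dy)$ be the law of the limiting displacement $y$ under Gaussian momenta, weighted by the limiting acceptance probability. With $\bar k=k-D+1>0$ and $\lambda=\bar k/2k$, we have
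$$\Delta_n\to\int\big(e^{\bar ky/2}-1\big)\,\mathsf K(dy).$$

Let $I$ be the map on $(x,u,\mathbf j)$ consisting of $n$ leapfrog steps followed by $u\mapsto-u$. It is a volume-preserving involution, so it preserves the measure $\min(e^{-h},e^{-h\circ I})\,dx\,du\,d\mathbf j$. Substitute $\mathbf j=e^x\mathbf w$. The displacement and the energy error then depend only on $(u,\mathbf w)$. Hence the joint measure of the initial position $x$ and the final position $x+y$ is proportional to $e^{-\bar kx}dx\,\mathsf K(dy)$.

This joint measure is symmetric under exchange of the two positions, which says that $e^{\bar ky/2}\mathsf K(dy)$ is even. Therefore
$$\Delta_n\to\int\big(1-\cosh(\bar ky/2)\big)\,e^{\bar ky/2}\,\mathsf K(dy).$$
The displacement is continuous in $(u,\mathbf w)$, and equals $ntu-\frac12n^2t^2k$ at $\mathbf w=0$. So $\mathsf K$ is not concentrated at zero, and the limit is negative. This proves (B) and completes the proof of Theorem 6.1. □

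For $V=kr^2$ in flat space, a leapfrog step is conjugate to a rotation through $\pi-2\beta$. Each $n\in\mathcal N$ then gives $q_n=\pm q_0$ for all momenta, so the flat $n$-step chain is reducible. The same happens on $\mathbb H^D$ along geodesics through the origin, which is therefore absorbing if $\nu(\mathcal N)=1$. This is why we assume $\nu(1)>0$ when $\alpha=2$. The GDC holds without that assumption, but we have not decided whether almost-everywhere geometric convergence does.

## 7. Radial Metropolis

The failures in Theorem 6.1 come from rejections far out in the tails, and the argument of [1] shows that a radial update removes them.

**Corollary 7.1.** Let $V$ be a regular power potential on $\mathbb H^D$ with $\alpha>1$, and let $\nu(1)>0$ and $\varepsilon>0$. Follow each fully refreshed HMC step by a Radial Metropolis step $\mathcal P_{\rm RM}$, which proposes $r\mapsto(1+\varepsilon)^{\pm1}r$ with equal probabilities and includes the Jacobian in its acceptance test. The combined chain converges geometrically from every starting point, for every $t$.

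*Proof.* We may assume that $V\ge0$. The Jacobian of the radial map is $e^{O(r)}$, whereas the change in $V$ is of order $r^\alpha$. So for large $r$ the inward move is always accepted, and the outward move is accepted with probability at most $e^{-cr^\alpha}$ for some $c>0$. Hence
$$\mathcal P_{\rm RM}V=\tfrac12\big(1+(1+\varepsilon)^{-\alpha}+o(1)\big)V .$$
As observed in [1], $\mathcal A_n\,\delta H\le1/e$, and therefore $\mathcal QV\le V+D/2+1/e$. Thus $\mathcal Q\mathcal P_{\rm RM}$ satisfies the GDC with $L=V$. It inherits the SDC from Lemma 3.1, and Theorem 2.1 applies. □
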